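# Matching Smooth Sensitivity in Private Selection Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth sensitivity lets a differentially private selection mechanism be almost exact on databases whose best outcome is stable. The quantity can be hard to compute, but a different, efficient mechanism might still reach the same accuracy. We prove that this is possible for all polynomial-time queries if and only if NP = RP. The hard query is a short linear-algebra procedure with two outcomes. Unless NP = RP, at privacy budget $n^{-\gamma}$, for any fixed $0<\gamma<1$, no efficient mechanism keeps a constant advantage over a coin toss on the databases whose answer survives changes to a third of their $n$ records. An inefficient mechanism errs there with probability $\exp(-\Omega(n^{1-\gamma}))$. The result extends to constant budgets when there are many outcomes, and to independent samples. As a consequence, efficient robust estimators cannot in general be converted into efficient private ones with comparable sample size, and sample-and-aggregate is nearly optimal among efficient general-purpose conversions.

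## 1. Introduction

Differential privacy (DP) requires that one record have little influence on the distribution of a released answer. When the answer to a selection query would survive many changes to the database, this requirement should cost almost nothing. Smooth sensitivity, introduced by Nissim, Raskhodnikova and Smith [1], turns that expectation into an error bound.

Chaves et al. [2] apply smooth sensitivity to selection, as do Yamamoto and Shibuya [3]. Each application in [2] assigns utility 1 to the best outcome and 0 to the others, and obtains the smooth sensitivity in closed form. The authors name the cost of computing it as a limitation of their approach.

Computing smooth sensitivity is known to be NP-hard for some queries [4]. That fact does not show that the resulting *accuracy* is hard to obtain, since a mechanism need not compute any sensitivity. Indeed, [4] gives an efficient mechanism for the very query whose smooth sensitivity it proves hard. We show that, in general, no such detour exists.

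#### Problem Statement

Let $f$ be a selection query computable in polynomial time. We ask whether some polynomial-time private mechanism returns $f(\mathbf x)$ whenever the smooth sensitivity at $\mathbf x$ is tiny. The mechanism may be tailored to $f$ and may use its code in any way.

#### Contributions

Our main result is that such mechanisms always exist exactly when NP = RP. Specifically:

i) We construct a query, the *Reciprocal Decoder*, for which beating a random guess privately is NP-hard under randomized reductions. This holds even on databases at linear distance from any change of answer (Theorem 4.7).

ii) We prove the converse, so the assumption NP ≠ RP cannot be weakened (Theorem 4.7).

iii) We separate efficient robustness from efficient privacy. For a one-bit estimation problem in dimension $m$, an efficient robust estimator uses $O(m)$ samples and an inefficient private one uses $O(m+1/\varepsilon)$. Sample-and-aggregate uses $O(m/\varepsilon)$, and reaching $m^{1-\gamma}/\varepsilon$ is NP-hard (Theorem 5.1).

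iv) We obtain hardness for milder privacy parameters from parameterized complexity and from learning parity with noise (Section 6).

Section 2 fixes notation and Section 3 reviews earlier methods. Section 4 presents the query and the main theorem. Sections 5 and 6 give applications, and Section 7 concludes. One algebraic proof is deferred to the appendix.

## 2. Preliminaries

A database is a multiset of records. The distance $d(\mathbf x,\mathbf y)$ is the size of the symmetric difference, and databases at distance one are *neighbors*.

**Definition 2.1 (Differential privacy [5]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $\mathbf x,\mathbf y$ and all events $E$,
$$\Pr[\mathcal M(\mathbf x)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathbf y)\in E]+\delta .$$

Applying the definition $k$ times shows that, if $d(\mathbf x,\mathbf y)=k$, then
$$\Pr[\mathcal M(\mathbf x)\in E]\le e^{k\varepsilon}\big(\Pr[\mathcal M(\mathbf y)\in E]+\delta/\varepsilon\big).\tag{1}$$

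To a query $f$ with outcome set $\mathcal R$ we attach the utility $u(\mathbf x,r)=\mathbf 1[r=f(\mathbf x)]$. The expected error of a mechanism is then $\Pr[\mathcal M(\mathbf x)\ne f(\mathbf x)]$.

**Definition 2.2 (Smooth sensitivity [1, 2]).** Let $LS_u(\mathbf y)$ be the largest change in any $u(\cdot,r)$ between $\mathbf y$ and one of its neighbors. For $\beta>0$,
$$\mathcal S_{u,\beta}(\mathbf x)=\max_{\mathbf y}\;e^{-\beta d(\mathbf x,\mathbf y)}LS_u(\mathbf y).$$

**Definition 2.3 (Distance to instability [6, 7]).** We write $\operatorname{dist}(\mathbf x)=\min\{d(\mathbf x,\mathbf y):f(\mathbf y)\ne f(\mathbf x)\}$.

Here $LS_u(\mathbf y)$ is 1 if $\mathbf y$ has a neighbor with a different answer, and 0 otherwise. Hence
$$\mathcal S_{u,\beta}(\mathbf x)=e^{-\beta(\operatorname{dist}(\mathbf x)-1)}.\tag{2}$$

**Conventions.** All algorithms receive a size parameter $m$ in unary. Records have $\operatorname{poly}(m)$ bits. The outcome set is $\mathcal R=\mathbb F_2^b$, and $K=2^b\ge2$. The parameters $b,\varepsilon,\delta$ and all sample sizes are functions of $m$ computable in time $\operatorname{poly}(m)$. We assume that $b$, $1/\varepsilon$ and the sample sizes are polynomially bounded, that $\varepsilon\le1$, and that $0\le\delta\le\varepsilon/10$. Put
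$$\rho=\frac1K+\frac\delta\varepsilon,\qquad k_*=\frac{\ln(1/\rho)}{\varepsilon}.$$
Then $\rho\le 3/5$ and $\varepsilon k_*\ge1/2$. Under pure DP, $\rho$ is the success probability of a random guess.

## 3. Private Selection on Stable Databases

This section reviews the known ways to exploit stability and the known obstacles.

#### Stability-Based Release

A distance to instability of order $k_*$ is enough to release the answer. This principle is due to Dwork and Lei [6] and Thakurta and Smith [7]. We prove a version that covers pure and approximate DP together, so that we need no theorem from [2].

A *margin* for $f$ is a positive integer function $D$ of the database with two properties. It changes by at most one between neighbors, and it equals one at every database that has a neighbor with a different answer. Examples are $\min\{\operatorname{dist},m\}$ and, for nonconstant $f$, $\operatorname{dist}$ itself.

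**Lemma 3.1.** For every margin $D$ there is an $(\varepsilon,\delta)$-DP mechanism, depending only on $f(\mathbf x)$ and $D(\mathbf x)$, with expected error at most
$$(e/\rho)\,e^{-\varepsilon(D(\mathbf x)-1)}.$$
The error is at most $e^{-3}$ when $D(\mathbf x)\ge 11k_*$. Every outcome has probability at least $e^{-\varepsilon D(\mathbf x)}/K$.

*Proof.* Define a nondecreasing sequence by $P_1=1/K$ and
$$P_{j+1}=\min\{e^\varepsilon P_j+\delta,\;1-e^{-\varepsilon}(1-P_j)\}.$$
Return $f(\mathbf x)$ with probability $P_{D(\mathbf x)}$, and otherwise a uniformly random other outcome.

Neighbors with different answers both produce the uniform distribution. For neighbors with the same answer, passing from $P_j$ to $P_{j+1}$ raises the probability of that answer to at most $e^\varepsilon P_j+\delta$. It lowers every other probability by a factor of at most $e^\varepsilon$. This proves privacy and the last claim.

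Let $\delta'=\delta/(e^\varepsilon-1)$. Each step of the recursion multiplies $P_j+\delta'$ by $e^\varepsilon$ or multiplies $1-P_j$ by $e^{-\varepsilon}$. Since $\rho/2\le P_j+\delta'\le1.1$, at most $\ln(e/\rho)/\varepsilon$ steps are of the first kind. The error bound follows. For $D\ge11k_*$ it is at most $e^{2-10\varepsilon k_*}\le e^{-3}$. ∎

With $D=\operatorname{dist}$, the error is at most $(e/\rho)\,\mathcal S_{u,\varepsilon}(\mathbf x)$ by (2). This is our benchmark.

#### Sample-and-Aggregate and Black-Box Methods

Sample-and-aggregate [1] evaluates $f$ on about $k_*$ disjoint parts of the data. It is efficient, but it multiplies the sample size by $k_*$. Linder et al. [8] and Steinke and Steinke [9] save data by making many more evaluations of $f$. Brown et al. [10] give polynomial-time methods for monotone statistics. These works also prove lower bounds on the number of evaluations. Such bounds treat $f$ as an oracle, so they do not restrict a mechanism designed for a known query.

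#### From Robustness to Privacy

Hopkins et al. [11] and Asi, Ullman and Zakynthinou [12] convert robust estimators into private ones. Their general conversions are inefficient, although [11] obtains polynomial time for important sum-of-squares estimators. These works leave open whether efficiency can always be preserved.

#### Computational Lower Bounds

The classical hardness results for private data release assume cryptography [13, 14]. Georgiev and Hopkins [15] deduce the hardness of private estimation from that of robust estimation. Kamath, Kumar and Manurangsi [16] prove lower bounds for private combinatorial optimization. Our task is easy without privacy and stays easy under adversarial corruption. To our knowledge, no earlier result shows that releasing a single stable, efficiently computable bit is NP-hard.

## 4. Reciprocal Decoder

A reduction cannot learn anything from a correct output, because it can compute $f$ by itself. Ours learns from whether the mechanism *fails*. We spread a random secret over the records so that one of two things happens: either a few deletions erase the secret, or many changes leave it efficiently recoverable. Privacy forces failure in the first case, and accuracy forces success in the second. We then show that telling the cases apart is NP-hard.

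A record is a pair $(a,v)\in\mathbb F_2^m\times\mathcal R^m$. We write $a\cdot v=\sum_j a_jv_j$ and let $e_1$ be the first unit vector. Records $(a,v)$ and $(a',v')$ *conflict* if $a\cdot v'\ne a'\cdot v$.

> **Algorithm 1: Reciprocal Decoder, $\mathrm{RD}(\mathbf x)$**
> 1. Sort the records. While some pair conflicts, discard both records of the first such pair.
> 2. By Gaussian elimination, find a subcollection $I$ of the remaining records with $\sum_{(a,v)\in I}a=e_1$. If there is none, return $0$.
> 3. Return $\sum_{(a,v)\in I}e_1\cdot v$.

This is a deterministic polynomial-time query, defined on all databases.

Let $A\in\mathbb F_2^{n\times m}$, and let $W$ be a symmetric $m\times m$ matrix with entries in $\mathcal R$. The database $\mathbf x_{A,W}$ has one record $(a,Wa)$ for each row $a$ of $A$. This way of sharing $W_{11}$, with its pairwise checks, comes from the verifiable secret sharing of Cramer, Damgård and Maurer [17]. Hirahara [18] earlier used secret sharing to prove the NP-hardness of a learning problem.

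With $\operatorname{wt}$ denoting Hamming weight, define
$$w(A)=\min\{\operatorname{wt}(A\kappa):\kappa\in\mathbb F_2^m,\ \kappa_1=1\}.$$

### 4.1. Stability Guarantees

**Lemma 4.1.** If $d(\mathbf x_{A,W},\mathbf y)<w(A)$, then $\mathrm{RD}(\mathbf y)=W_{11}$. In particular, $\operatorname{dist}(\mathbf x_{A,W})\ge w(A)$.

*Proof.* Two original records never conflict, because $W$ is symmetric. So every discarded pair contains an inserted record, and fewer than $w(A)$ original records are deleted or discarded.

The surviving original rows span $e_1$. Otherwise some $\kappa$ with $\kappa_1=1$ would be orthogonal to all of them, giving $\operatorname{wt}(A\kappa)<w(A)$. Write $e_1=\sum_{a'\in J}a'$ with surviving original rows $a'$.

Any survivor $(a,v)$, original or inserted, has no conflict with these records. Therefore
$$e_1\cdot v=\sum_{a'\in J}a'\cdot v=\sum_{a'\in J}a\cdot Wa'=a\cdot We_1 .$$
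Step 2 succeeds, and summing this identity over $I$ gives $e_1\cdot We_1=W_{11}$. ∎

**Definition 4.2.** A distribution $\mathcal D$ on $\mathbb F_2^m$ is *spread* if $\Pr_{a\sim\mathcal D}[a\cdot\kappa=1]\ge2/5$ for every $\kappa$ with $\kappa_1=1$.

For example, the uniform distribution is spread.

**Lemma 4.3.** If $A$ has $n\ge160m$ independent rows from a spread distribution, then $w(A)>n/3$ with probability at least $1-2^{-m}$.

*Proof.* For each $\kappa$ with $\kappa_1=1$, Hoeffding's inequality gives $\Pr[\operatorname{wt}(A\kappa)\le n/3]\le e^{-2n/225}\le4^{-m}$. Take a union bound over $\kappa$. ∎

### 4.2. Privacy Analysis

The next lemma shows that the success of a private mechanism certifies that $w(A)$ is large.

**Lemma 4.4.** Let $\mathcal M$ be $(\varepsilon,\delta)$-DP. Fix $A$, and draw $W$ uniformly among symmetric matrices. Then
$$\Pr[\mathcal M(\mathbf x_{A,W})=W_{11}]\le\rho+\frac{w(A)}{k_*}.$$

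*Proof.* Let $\kappa$ attain $k=w(A)$. We may assume $t=k/k_*\le1$. Form $\mathbf y$ by deleting the $k$ records with $a\cdot\kappa=1$.

For $r\in\mathcal R$, the map $W\mapsto W+r\kappa\kappa^{\mathsf T}$ preserves the distribution of $W$. It leaves $\mathbf y$ unchanged and adds $r$ to $W_{11}$. Thus $W_{11}$ is uniform given $\mathbf y$, and $\Pr[\mathcal M(\mathbf y)=W_{11}]=1/K$.

Apply (1) for each $W$ and average. The success probability is at most $e^{k\varepsilon}\rho=\rho^{1-t}$. By the weighted AM–GM inequality, $\rho^{1-t}\le(1-t)\rho+t\le\rho+t$. ∎

### 4.3. Complexity Analysis

We reduce from the satisfiability of quadratic equations over $\mathbb F_2$, which is NP-complete.

**Lemma 4.5.** Fix $0<\gamma<1$. A system $\Phi$ of quadratic equations over $\mathbb F_2$ can be mapped in polynomial time to an integer $m$, in unary, and an efficient sampler for a distribution $\mathcal D$ on $\mathbb F_2^m$, such that:

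(i) if $\Phi$ is satisfiable, some $\kappa$ with $\kappa_1=1$ has $\Pr_{a\sim\mathcal D}[a\cdot\kappa=1]\le m^{\gamma-1}$;

(ii) if $\Phi$ is unsatisfiable, $\mathcal D$ is spread.

The integer $m$ can be made larger than any prescribed constant.

*Proof.* See Appendix A. ∎

Lemma 4.5 is an inapproximability statement for the nearest codeword problem, in the line of Arora et al. [19]. The device of requiring power sums of a sparse table to be Reed–Solomon codewords is, as we recall it, from OpenAI's proof of polynomial-factor hardness for that problem [20]. To reach a nearly linear gap, we combine it with Parvaresh–Vardy codes [21], the interpolation argument of Guruswami, Umans and Vadhan [22], and the Frobenius identity familiar from BCH decoding. The appendix uses none of these works as a black box. We claim no priority for the coding statement.

**Theorem 4.6.** Fix $0<\gamma<1$ and $\eta>0$, and let $n\le m^{1-\gamma}k_*$ for all large $m$. Suppose a polynomial-time $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ satisfies
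$$\Pr_{A\sim\mathcal D^n}[\mathcal M(\mathbf x_{A,W})=W_{11}]\ge\rho+\eta$$
for all large $m$, all spread $\mathcal D$ and all symmetric $W$. Then NP = RP.

*Proof.* Given $\Phi$, apply Lemma 4.5 with $\gamma/2$. Draw $A\sim\mathcal D^n$ and a uniform symmetric $W$. Run $\mathcal M(\mathbf x_{A,W})$ and test whether the output is $W_{11}$.

If $\Phi$ is unsatisfiable, $\mathcal D$ is spread, and the test passes with probability at least $\rho+\eta$.

If $\Phi$ is satisfiable, the vector $\kappa$ from part (i) gives
$$\mathbb E[w(A)]\le\mathbb E[\operatorname{wt}(A\kappa)]\le nm^{\gamma/2-1}\le k_*m^{-\gamma/2}.$$
By Lemma 4.4, the test passes with probability at most $\rho+m^{-\gamma/2}$, which is at most $\rho+\eta/2$ for large $m$.

Thus $O(\eta^{-2})$ repetitions decide $\Phi$ with bounded error. So NP ⊆ BPP, which implies NP = RP [23]. ∎

We can now state the main result.

**Theorem 4.7.** Fix $0<\gamma<1$ and $0<\eta<1/3$. Suppose that $k_*=\Omega(m^\gamma)$ and $k_*=o(m)$. The following are equivalent.

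(a) NP = RP.

(b) Every polynomial-time query with outcomes in $\mathcal R$ has a polynomial-time $(\varepsilon,\delta)$-DP mechanism whose expected error on every $\mathbf x$ is at most
$$\frac4\rho\max\big\{\mathcal S_{u,\varepsilon/2}(\mathbf x),\;e^{-\varepsilon(m-1)/2}\big\}.$$

(c) Some polynomial-time $(\varepsilon,\delta)$-DP mechanism returns $\mathrm{RD}(\mathbf x)$ with probability at least $\rho+\eta$, for all large $m$ and all $\mathbf x$ with $n=160m$ records and $\operatorname{dist}(\mathbf x)>n/3$.

*Proof.* (a) ⇒ (b). Consider the mechanism of Lemma 3.1 with budget $(\varepsilon/2,\delta/2)$, which leaves $\rho$ unchanged, and with margin $D=\min\{\operatorname{dist},m\}$.

For $j\le m$, the statement $\operatorname{dist}(\mathbf x)\le j$ is in NP, with the list of changes as a witness. Under (a), we can therefore compute $D(\mathbf x)$ with exponentially small failure probability. So in polynomial time we can sample the mechanism to within total variation distance $\varepsilon e^{-m}/(8K)$.

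Every ideal outcome probability is at least $e^{-m}/K$, so each is distorted by a factor of at most $e^{\varepsilon/4}$. The sampler is therefore $(\varepsilon,\delta)$-DP. The error bound follows from (2) and $e^{5/4}<4$.

(b) ⇒ (c). On these databases $\operatorname{dist}(\mathbf x)>m$, so the error is at most $4\exp(\varepsilon k_*-\varepsilon(m-1)/2)$. This tends to zero, because $\varepsilon k_*\ge1/2$ and $m/k_*\to\infty$. Meanwhile $\rho+\eta<14/15$.

(c) ⇒ (a). Let $\mathcal D$ be spread and $A\sim\mathcal D^n$. By Lemmas 4.1 and 4.3, the mechanism returns $W_{11}$ with probability at least $\rho+\eta-2^{-m}$. Also $160m\le m^{1-\gamma/2}k_*$ for large $m$. Apply Theorem 4.6 with $\gamma/2$ and $\eta/2$. ∎

Two settings illustrate the theorem.

*Two outcomes.* Take $K=2$, $\varepsilon=\Theta(m^{-\gamma})$ and $\delta=o(\varepsilon)$. On the databases in (c), Lemma 3.1 gives error $\exp(-\Omega(n^{1-\gamma}))$. Unless NP = RP, no efficient private mechanism guarantees error $0.49$ on them. In particular, the bound $4\mathcal S_{u,\beta}(\mathbf x)(\ln K+1)/\varepsilon$ stated in [2] cannot be attained efficiently for any $\beta\ge n^{-c}$ with constant $c<1$, even up to a factor $e^{o(\beta n)}$.

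*Constant budget.* Take $\varepsilon=1$, $\delta=0$ and $b=\lceil m^\gamma\rceil$. Lemma 3.1 gives error $e^{-\Omega(n)}$. Unless NP = RP, no efficient private mechanism guarantees success probability $0.01$.

## 5. Application — Robust Estimation

The hard databases consist of independent samples, so they also yield a statistical separation.

### 5.1. Problem Statement

An estimator receives $n$ independent samples $(a,Wa)$ with $a\sim\mathcal D$. The spread distribution $\mathcal D$ and the symmetric matrix $W$ are unknown. The estimator *succeeds* if, for all large $m$ and all such $\mathcal D$ and $W$, it returns $W_{11}$ with probability at least $9/10$.

### 5.2. Private Mechanisms and Sample Complexity

**Theorem 5.1.** For this problem:

(i) a polynomial-time estimator succeeds with $160m$ samples, even if an adversary who sees the sample replaces a sixth of it;

(ii) an $(\varepsilon,\delta)$-DP estimator succeeds with $O(m+k_*)$ samples;

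(iii) a polynomial-time $(\varepsilon,\delta)$-DP estimator succeeds with $O(mk_*)$ samples;

(iv) unless NP = RP, no polynomial-time $(\varepsilon,\delta)$-DP estimator succeeds with at most $m^{1-\gamma}k_*$ samples, for any fixed $0<\gamma<1$.

*Proof.* (i) Use RD. A replacement is one deletion and one insertion, so Lemmas 4.1 and 4.3 apply.

(ii) Take $n\ge\max\{160m,33k_*\}$ and apply Lemma 3.1 to RD with $D=\operatorname{dist}$. The error is at most $e^{-3}+2^{-m}$.

(iii) We use sample-and-aggregate. Assign each record independently and uniformly to one of $g=\lceil22k_*\rceil$ groups, and let each group vote for its value of RD. Let $\Gamma$ be the lead of the plurality winner, with ties broken in a fixed order.

Adding a record with its group label changes at most one vote. Hence $D=\max\{1,\lceil\Gamma/2\rceil\}$ is a margin for the winner on labeled databases. Release the winner by Lemma 3.1. Averaging over the labels preserves privacy. Finite precision is handled as in Theorem 4.7, at the cost of a constant factor in $g$.

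With $320mg$ samples, every group has at least $160m$ records and votes for $W_{11}$, except with probability $ge^{-\Omega(m)}=o(1)$. In that case $D\ge11k_*$, and the error is at most $e^{-3}$.

(iv) Since $\rho\le3/5$, this is Theorem 4.6 with $\eta=3/10$. ∎

Take $\delta=0$, and either $(b,\varepsilon)=(1,1/m)$ or $(b,\varepsilon)=(m,1)$. Then $O(m)$ samples suffice for efficient robust estimation, and also for inefficient private estimation. Efficient private estimation needs nearly $m^2$. So the conversions of [11, 12] have no general polynomial-time counterpart unless NP = RP. Under the same assumption, no efficient general conversion improves on sample-and-aggregate by a factor $m^{\Omega(1)}$.

## 6. Application — Milder Privacy Parameters

Theorem 4.7 requires $k_*$ to be polynomially large. Lemmas 4.1 and 4.4 have no such restriction, and they give hardness for smaller $k_*$ under stronger assumptions.

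### 6.1. Two Outcomes and a Fixed Budget

For fixed $\varepsilon$, a running time of $n^{O(1/\varepsilon)}$ is polynomial. We show that the dependence on $\varepsilon$ is unlikely to be removable from the exponent.

Bhattacharyya et al. [24] prove that the following problem, parameterized by $k$, is W[1]-hard for every constant $C'\ge1$. Given a linear system over $\mathbb F_2$, decide whether it has a solution of weight at most $k$ or has none of weight at most $C'k$.

**Corollary 6.1.** Let $b=1$ and fix $C\ge1$. Suppose a mechanism takes $\varepsilon$ as input, is $\varepsilon$-DP, and runs in time $\phi(\varepsilon)\operatorname{poly}(m,|\mathbf x|)$ for a computable $\phi$. If it returns $\mathrm{RD}(\mathbf x)$ with probability at least $2/3$ whenever $\operatorname{dist}(\mathbf x)\ge C/\varepsilon$, then every problem in W[1] has a randomized fixed-parameter algorithm.

*Proof.* Take $C'=20C$ and $\varepsilon=1/(20k)$, and reject inconsistent systems. Let the first column of $A$ be a solution, and let the other columns be a basis of the homogeneous solutions. Then $w(A)$ is the least weight of a solution.

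Run the mechanism on $\mathbf x_{A,W}$ with uniform $W$. If $w(A)\le k$, it returns $W_{11}$ with probability at most $1/2+1/(20\ln2)<0.58$, by Lemma 4.4. If $w(A)>C'k=C/\varepsilon$, it does so with probability at least $2/3$, by Lemma 4.1. Repetition distinguishes the two cases. ∎

### 6.2. Uniform Covariates

Decisional learning parity with noise (LPN) at rate $\nu$ asks us to distinguish uniform samples from samples $(a'\cdot z+e,\,a')$. Here $z\in\mathbb F_2^{m-1}$ is a uniform secret, each $a'$ is uniform, and each $e$ is Bernoulli$(\nu)$.

**Corollary 6.2.** Suppose a polynomial-time $(\varepsilon,\delta)$-DP estimator succeeds with $n$ samples when $\mathcal D$ is uniform. Then LPN at any rate $\nu\le k_*/(10n)$ can be distinguished in polynomial time with advantage $1/5$.

*Proof.* Use $n$ challenge samples as the rows of $A$, draw $W$ uniformly, and test whether the estimator returns $W_{11}$. Uniform samples pass with probability at least $9/10$. For LPN samples, $\kappa=(1,z)$ gives $\mathbb E[w(A)]\le n\nu$. By Lemma 4.4, they pass with probability at most $\rho+1/10\le7/10$. ∎

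Suppose that LPN is hard at rate $(\log m)^2/m$, a strong assumption studied in [25]. Then efficient private estimation with $o(mk_*/\log^2m)$ samples is impossible even for uniform covariates. This already gives a separation for $\varepsilon=1$, $\delta=0$ and outcomes of $\log^3m$ bits.

## 7. Conclusion

The computational cost of smooth sensitivity cannot always be avoided by changing the mechanism. For the Reciprocal Decoder, every private mechanism that is accurate on stable databases can be used to certify stability, and that certification is NP-hard.

The result has two limitations. The hard query was built for the proof, so it does not exclude efficient mechanisms for particular families, such as those in [2] or [10]. Also, NP-hardness is proved only for polynomially large $k_*$, and smaller values rely on the assumptions of Section 6. It remains open whether a standard real-valued problem, such as robust regression, shows the same separation.

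## Appendix A. Proof of Lemma 4.5

We construct a binary linear space $U$ and a linear map $\tau:U\to\mathbb F_2$. A solution of $\Phi$ will give a very sparse $z\in U$ with $\tau(z)=1$. Conversely, even a moderately sparse such $z$ will give a solution of $\Phi$.

### A.1. Construction

Fix an integer $d\ge3$ with $3d+5\le\gamma d^2$. Let the variables of $\Phi$ be $\sigma_1,\dots,\sigma_s$. By adding unused variables, make $s$ a sufficiently large power of two with $s\ge6d$. Put
$$q=s^d,\qquad h=s^{d-2},\qquad \ell=h^d,\qquad m=s^2q^{d+1}=s^{d^2+d+2}.$$

Let $\mathbb F=\mathbb F_q$. Choose an irreducible $\pi\in\mathbb F[X]$ of degree $s$, and let $\theta$ be the class of $X$ in the field $\mathbb F[X]/(\pi)$. In characteristic two, these objects can be found in deterministic polynomial time [26].

Let $\mu$ range over the multilinear monomials of degree at most two in the $\sigma_i$, including the constant $1$. There are at most $s^2$ of them. We multiply monomials using $\sigma_i^2=\sigma_i$, and write each equation of $\Phi$ as $\sum_\mu c_\mu\mu=0$.

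For $\alpha\in\{0,\dots,3h\}^d$ and $y\in\mathbb F^d$, write
$$\langle\alpha\rangle=\sum_{i=1}^d\alpha_ih^{i-1},\qquad y^\alpha=\prod_{i=1}^d y_i^{\alpha_i},$$
with $0^0=1$. Each $0\le j<\ell$ equals $\langle\alpha(j)\rangle$, where $\alpha(j)$ is its vector of base-$h$ digits. Each $0\le t\le2\ell$ equals $\langle\alpha'\rangle$ for some $\alpha'\in\{0,\dots,2h\}^d$.

A *table* $z$ consists of one bit $z_\mu(p,y)$ for each $\mu$ and each $(p,y)\in\mathbb F\times\mathbb F^d$. We pad tables with zeros to length $m$. Let $G_{\mu,\alpha}\in\mathbb F[X]$ be the polynomial of degree less than $q$ with
$$G_{\mu,\alpha}(p)=\sum_y z_\mu(p,y)\,y^\alpha\qquad\text{for all }p\in\mathbb F .$$

Let $U$ be the set of tables that satisfy the following conditions, for all $\mu$, all $\alpha$ and all $0\le j<\ell$.

- **(C1)** $\deg G_{\mu,\alpha}\le q/2$.
- **(C2)** $G_{\mu,\alpha}(\theta)$ depends on $\alpha$ only through $\langle\alpha\rangle$. Call this value $T_\mu(\langle\alpha\rangle)$.
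- **(C3)** $T_\mu(2j)=T_\mu(j)^2$.
- **(C4)** If $\deg\mu\le1$, then $T_\mu(j+1)=\sum_{i=1}^s\theta^{i-1}T_{\sigma_i\mu}(j)$.
- **(C5)** For each equation of $\Phi$, $\sum_\mu c_\mu T_\mu(j)=0$.

Interpolation, evaluation and squaring are all $\mathbb F_2$-linear. These conditions are therefore polynomially many homogeneous linear equations in $z$, and a basis of $U$ can be computed in polynomial time.

Define the linear map $\tau(z)=T_1(0)$. By (C3) with $j=0$, it takes values in $\mathbb F_2$.

### A.2. Completeness

**Claim A.1.** If $\Phi$ is satisfiable, some $z\in U$ has $\tau(z)=1$ and $\operatorname{wt}(z)\le s^2q$.

*Proof.* Let $\sigma$ be a solution and put $\zeta=\sum_i\sigma_i\theta^{i-1}$. For $1\le i\le d$, let $g_i\in\mathbb F[X]$ be the polynomial of degree less than $s$ with $g_i(\theta)=\zeta^{h^{i-1}}$. Define
$$z_\mu(p,y)=\mu(\sigma)\,\mathbf 1\big[y=(g_1(p),\dots,g_d(p))\big].$$
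This table has weight at most $s^2q$.

The polynomial $\mu(\sigma)\prod_i g_i^{\alpha_i}$ has degree at most $3hds\le q/2$, so it equals $G_{\mu,\alpha}$. Thus (C1) and (C2) hold, with $T_\mu(j)=\mu(\sigma)\zeta^j$. Substituting this formula gives (C3), (C4), (C5) and $\tau(z)=1$. ∎

### A.3. Soundness

**Claim A.2.** If some $z\in U$ has $\tau(z)=1$ and $\operatorname{wt}(z)<q\ell/2$, then $\Phi$ is satisfiable.

*Proof.* **Step 1: the sequences $T_\mu$ share a recurrence.** Fewer than $q\ell/2$ points $(p,y)$ carry a nonzero bit. Consider polynomials over $\mathbb F$ of the form
$$Q(X,Y)=\sum_{j<\ell}Q_j(X)\,Y^{\alpha(j)},\qquad\deg Q_j<q/2 .$$
They have $q\ell/2$ free coefficients, so some nonzero $Q$ vanishes at all these points.

The polynomial $\pi$ has no root in $\mathbb F$. We may therefore divide $Q$ by the largest power of $\pi$ that divides every $Q_j$, and it still vanishes at those points. After this division,
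$$c(Z)=\sum_{j<\ell}Q_j(\theta)Z^j$$
is a nonzero polynomial of degree less than $\ell$.

For every $\mu$, every $\alpha'\in\{0,\dots,2h\}^d$ and every $p\in\mathbb F$,
$$\sum_{j<\ell}Q_j(p)\,G_{\mu,\alpha(j)+\alpha'}(p)=\sum_y z_\mu(p,y)\,y^{\alpha'}Q(p,y)=0 .$$
By (C1), the left side is a polynomial in $p$ of degree less than $q$. It is therefore the zero polynomial. Evaluating it at $\theta$ and using (C2) gives
$$\sum_{j<\ell}Q_j(\theta)\,T_\mu(j+t)=0\qquad(0\le t\le2\ell).\tag{3}$$

**Step 2: pass to the roots of $c$.** Let $\overline{\mathbb F}$ be an algebraic closure containing $\theta$. Let $\Lambda_\mu$ be the $\overline{\mathbb F}$-linear functional on $\overline{\mathbb F}[Z]$ that vanishes on multiples of $c$ and sends $Z^j$ to $T_\mu(j)$ for $j<\deg c$. By (3) and induction,
$$\Lambda_\mu(Z^j)=T_\mu(j)\qquad(0\le j\le2\ell).\tag{4}$$

Let a polynomial $P$ have remainder $\sum_jp_jZ^j$ modulo $c$. Then $P^2\equiv\sum_jp_j^2Z^{2j}$ modulo $c$, so (4) and (C3) give
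$$\Lambda_\mu(P^2)=\Lambda_\mu(P)^2.\tag{5}$$

If $P$ vanishes at every root of $c$, then some power $P^{2^i}$ is a multiple of $c$. By (5), $\Lambda_\mu(P)^{2^i}=0$, and so $\Lambda_\mu(P)=0$. Hence $\Lambda_\mu(P)$ depends only on the values of $P$ at the roots of $c$.

**Step 3: read off a solution.** We have $\Lambda_1(1)=\tau(z)=1$, so $c$ has at least one root. For each distinct root $\zeta$, let $P_\zeta$ be the Lagrange polynomial that equals 1 at $\zeta$ and 0 at the other roots. Its degree is less than $\ell$. Since $\sum_\zeta P_\zeta=1$, we can fix $\zeta$ with $\Lambda_1(P_\zeta)\ne0$.

Put $\lambda_\mu=\Lambda_\mu(P_\zeta)$. The polynomials $P_\zeta^2$ and $P_\zeta$ agree on the roots, so (5) gives $\lambda_\mu^2=\lambda_\mu$. Thus every $\lambda_\mu$ lies in $\mathbb F_2$, and $\lambda_1=1$.

Take the linear combinations of (C4), and of (C5), given by the coefficients of $P_\zeta$. Since $ZP_\zeta$ and $\zeta P_\zeta$ agree on the roots, (4) gives
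$$\zeta\lambda_\mu=\sum_i\theta^{i-1}\lambda_{\sigma_i\mu}\quad(\deg\mu\le1),\qquad\qquad\sum_\mu c_\mu\lambda_\mu=0.\tag{6}$$

The choice $\mu=1$ gives $\zeta=\sum_i\theta^{i-1}\lambda_{\sigma_i}$. The choice $\mu=\sigma_k$ then gives
$$\sum_i\theta^{i-1}\lambda_{\sigma_i}\lambda_{\sigma_k}=\sum_i\theta^{i-1}\lambda_{\sigma_i\sigma_k}.$$
The elements $1,\theta,\dots,\theta^{s-1}$ are linearly independent over $\mathbb F_2$, so $\lambda_{\sigma_i\sigma_k}=\lambda_{\sigma_i}\lambda_{\sigma_k}$ for all $i,k$. Each $\lambda_\mu$ is therefore the value of $\mu$ at the assignment $\sigma_i=\lambda_{\sigma_i}$. By the second identity in (6), this assignment satisfies every equation of $\Phi$. ∎

### A.4. The Sampler

If $\tau$ vanishes on $U$, then $\Phi$ is unsatisfiable by Claim A.1, and we output the uniform distribution.

Otherwise, choose a basis of $U$ in which $\tau$ is 1 on the first vector and 0 on the others. Use it as the columns of a matrix $B$, and append zero columns to make $B$ of size $m\times m$. The vectors $B\kappa$ with $\kappa_1=1$ are then exactly the tables $z\in U$ with $\tau(z)=1$.

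Let $H=4s^{2d+2}$. To sample $a\sim\mathcal D$, draw $H$ independent uniform rows of $B$, keep each with probability $1/2$, and add the kept rows. Writing $\omega=\operatorname{wt}(B\kappa)/m$, we have
$$\Pr[a\cdot\kappa=1]=\frac{1-(1-\omega)^H}{2}.$$

If $\Phi$ is satisfiable, Claim A.1 gives a $\kappa$ with $\kappa_1=1$ and $\omega\le s^{d+2}/m$. The probability is then at most
$$\frac{H\omega}{2}\le\frac{s^{3d+5}}{m}\le m^{\gamma-1}.$$

If $\Phi$ is unsatisfiable, Claim A.2 gives $\omega\ge q\ell/(2m)=2/H$ for every $\kappa$ with $\kappa_1=1$. The probability is then at least $(1-e^{-2})/2>2/5$, so $\mathcal D$ is spread. This proves Lemma 4.5. ∎
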